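\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\work}{work}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\greedy}{greedy}
\DeclareMathOperator{\short}{short}
\DeclareMathOperator{\rank}{rank}

\title{Moore's Greedy Algorithm and Its Nested Matroids:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To minimize the number of late jobs on one machine, with all jobs available
at time zero, Moore's greedy algorithm scans the jobs from shortest to
longest and keeps each job that leaves the kept set feasible. Menezes and
Plaxton recently proved that its possible outputs, over all ways of breaking
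ties, are the bases of a direct sum of nested matroids, one for each
processing time. They also expressed the rank functions of these matroids
through a maximum flow.

We give a shorter proof of these results, for arbitrary positive real
deadlines and processing times. It rests on one inequality: if no job in a
set is longer than $p$, then the total processing time of any
inclusion-maximal feasible subset falls short of the flow value of the set by
less than $p$. The inequality proves the algorithm optimal without an
exchange argument. Dividing it by $p$ then gives the matroids, their
independence of tie-breaking, and their rank functions in a single step.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the scheduling problem $1\mid\mid\sum U_j$, one machine must run $n$ jobs,
all available at time zero, so that as few as possible miss their deadlines.
Call a set of jobs feasible if its members can all be completed on time. The
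task is then to find a largest feasible set.

Moore~\cite{Moore68} solved the problem greedily: scan the jobs in
nondecreasing order of processing time, and accept a job if it forms a
feasible set with those already accepted. His paper also contains the
Moore--Hodgson algorithm, which scans by deadline and may discard earlier
choices. Cheriyan, Ravi, and Skutella~\cite{CRS21} give a short correctness
proof for that second algorithm. Our subject is the first, which we call the
greedy algorithm.

Lin and Wang~\cite{LinWang07} showed that the greedy output has the least
total processing time among the largest feasible sets. Zhao and
Yuan~\cite{ZhaoYuan21} obtained the corresponding property at every
cardinality when ties are broken by deadline, and they implemented the
algorithm in amortized $O(\log n)$ time per job.\footnote{Our account of
these two papers follows that in~\cite{MP26}.}

Such optimality properties are typical of matroids, yet the feasible sets
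need not form a matroid. Menezes and Plaxton~\cite{MP26} resolved this puzzle
by grouping the jobs into tiers of equal processing time. Their main
structural theorem says that the subsets of a tier that can be added to the
accepted shorter jobs form a nested matroid, that this matroid is the same
however the earlier ties were broken, and that the greedy outputs are the
bases of the direct sum of these matroids. They also recover the rank
function of each matroid from a flow value $r$.

Their proof has several stages. An iterated exchange argument establishes
optimality. Comparisons between greedy runs then show that the tiers can be
chosen independently and that they satisfy the matroid axioms. A calculation
with slacks and levels gives nestedness, and a further calculation with cuts
gives the rank formula. Besides the exchange argument, these stages use ten
lemmas~\cite[Lemmas~4.1--4.3, 5.1--5.6, and~6.1]{MP26}. We know of no other
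proof of the theorem.

{\bf Our contributions.} We replace these stages by one inequality
(Lemma~\ref{lem:key}). If $X$ is an inclusion-maximal feasible subset of $Z$
and no job of $Z$ is longer than $p$, then the total processing time
$\work(X)$ satisfies
\[
  \work(X)\;\leq\; r(Z)\;<\;\work(X)+p.
\]
The proof takes a few lines and does not mention the algorithm. The new step
is to evaluate $r$ on all scanned jobs, \emph{including the rejected ones},
since this value does not depend on the algorithm's decisions. The inequality
confines the accepted work to a half-open interval of length $p$. Within a
tier the accepted work grows in steps of $p$, so the number of steps is
forced. This one count shows that the tier is a matroid, that earlier ties do
not affect it, and that its rank is given by the flow formula. We obtain the
full structural theorem as Theorem~\ref{thm:main}.

The inequality also gives a short proof of the characterization
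in~\cite{MP26} of the first $i$ accepted jobs (Theorem~\ref{thm:prefix}).
In addition, it lets us match their worst-case bound of $O(\log n)$ time per
job using a search tree that undergoes only insertions and is queried only at
its root.

Several ingredients are borrowed. We take $r$ and its formula
from~\cite{MP26}. The difference $\work(Z)-r(Z)$ is the maximum tardiness of
$Z$ in deadline order, a quantity used by Potts and Van
Wassenhove~\cite{PVW92} to minimize preemptive late work. When all deadlines
are equal, our inequality reduces to the familiar fact that a maximal
knapsack packing leaves too little room for any omitted item.
Lemma~\ref{lem:ahead} is a standard ``greedy stays ahead'' induction, with a
conclusion modeled on Gale's theorem for matroids~\cite{Gale68}.

Section~\ref{sec:prelims} fixes notation and proves the inequality.
Section~\ref{sec:fast} gives the implementation and is not used later.
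Section~\ref{sec:props} proves optimality, and Section~\ref{sec:matroid}
proves the structural theorem. Section~\ref{sec:flow} checks that our $r$ is
the flow value of~\cite{MP26}. Section~\ref{sec:concs} concludes.

\section{Preliminaries}
\label{sec:prelims}

We largely keep the notation of~\cite{MP26}. The deadline $\alpha.d$ and the
processing time $\alpha.p$ of a job $\alpha$ are positive reals, and a
job-set is a finite set of jobs. For a job-set $X$, let $\work(X)$ be its
total processing time. For $t\geq0$ we write
\[
  \work(X)=\work(X,t)+\tail(X,t),
\]
where the first term counts the jobs with deadline at most $t$ and the second
counts the others. The sets $X^{<p}$ and $X^{=p}$ consist of the jobs of $X$
with processing time less than $p$ and equal to $p$, respectively. We call
$X^{=p}$ a tier.

A job-set is feasible if its jobs can be run one after another from time zero
with no deadline missed. By Jackson's rule,
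\begin{equation}
  X\text{ is feasible}
  \iff
  \work(X,t)\leq t\text{ for all }t\geq0.
  \label{eq:feasible}
\end{equation}
Indeed, the jobs due by time $t$ must fit in $[0,t]$; conversely, in deadline
order each job $\alpha$ finishes by time $\work(X,\alpha.d)$. Subsets of
feasible sets are feasible. Throughout, ``maximal'' refers to inclusion.

A shortest-job-first (SJF) order lists a job-set $S$ by nondecreasing
processing time. The greedy algorithm scans such an order, starting with
$X=\emptyset$, and replaces $X$ by $X+\alpha$ whenever the scanned job
$\alpha$ makes this set feasible. Let $\greedy(S)$ be the family of its
outputs over all SJF orders. A job that cannot be added to $X$ cannot be
added to a superset of $X$. Hence \emph{the algorithm always holds a maximal
feasible subset of the jobs scanned so far}.

For a job-set $Z$, define
\begin{equation}
  r(Z)=\min_{t\geq0}\bigl(t+\tail(Z,t)\bigr).
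  \label{eq:r}
\end{equation}
The minimum is attained at $0$ or at a deadline of $Z$. The term for $t=0$ is
$\work(Z)$, so \eqref{eq:feasible} says that $Z$ is feasible exactly when
$r(Z)=\work(Z)$.

\begin{lemma}
\label{lem:key}
Let $X$ be a feasible subset of a job-set $Z$. Then $\work(X)\leq r(Z)$. If
$X$ is a maximal feasible subset of $Z$, and $p>0$ is at least every
processing time in $Z$, then $r(Z)<\work(X)+p$.
\end{lemma}
\begin{proof}
For every $t\geq0$ we have
$\work(X)=\work(X,t)+\tail(X,t)\leq t+\tail(Z,t)$, which is the first claim.

The second claim is clear if $X=Z$. Otherwise, let $\beta$ be a job of
$Z\setminus X$ with the latest deadline. Since $X+\beta$ is infeasible,
$t<\work(X+\beta,t)$ for some $t\geq0$, and $t\geq\beta.d$ because $X$ is
feasible. Every job of $Z$ due after $t$ therefore lies in $X$, and
\[
  r(Z)\leq t+\tail(X,t)
  <\work(X,t)+\beta.p+\tail(X,t)
  \leq\work(X)+p.
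  \qedhere
\]
\end{proof}

\section{An Insertion-Only Implementation}
\label{sec:fast}

Lemma~\ref{lem:key} turns each decision of the algorithm into a comparison of
two numbers.

\begin{lemma}
\label{lem:test}
Suppose the greedy algorithm holds $X$ when it reaches $\alpha$ in an SJF
order. Let $P$ consist of $\alpha$ and all earlier jobs. Then $\alpha$ is
accepted if and only if $\work(X)+\alpha.p\leq r(P)$.
\end{lemma}
\begin{proof}
If $\alpha$ is accepted, then $X+\alpha$ is a feasible subset of $P$. If not,
then $X$ is a maximal feasible subset of $P$, and $\alpha$ is a longest job
of $P$. Apply Lemma~\ref{lem:key} in each case.
\end{proof}

To maintain $r(P)$ we adapt the augmented tree of~\cite[Sec.~3.1]{MP26};
similar summaries occur in the $\Theta$-trees of Vil\'{\i}m~\cite{Vilim04}.
Store the jobs of $P$, one per node, in a red-black tree ordered by deadline.
For each subtree, let $x$ be its total processing time. Let $y$ be the
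minimum, over its jobs $\beta$, of $\beta.d$ plus the processing time of the
jobs following $\beta$ in that subtree. An empty subtree has
$(x,y)=(0,+\infty)$. If a subtree has $\alpha$ at its root, and its left and
right subtrees have values $(x_1,y_1)$ and $(x_2,y_2)$, then
\[
  x=x_1+\alpha.p+x_2,
  \qquad
  y=\min(y_1+\alpha.p+x_2,\ \alpha.d+x_2,\ y_2).
\]
Fields computable in constant time from a node and its children can be
maintained in worst-case $O(\log n)$ time per insertion, with unit-cost
arithmetic~\cite[Ch.~14]{CLRS09}.

For the whole tree, $r(P)=\min(x,y)$. Here $x$ is the term $t=0$
of~\eqref{eq:r}, and among the jobs with a given deadline $t$, the last
contributes the least value to $y$, namely $t+\tail(P,t)$. Thus, keeping
$\work(X)$ as a running sum, we process a job by inserting it and applying
Lemma~\ref{lem:test}. Rejected jobs stay in the tree.

\section{Optimality of the Greedy Algorithm}
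\label{sec:props}

\begin{lemma}
\label{lem:ahead}
Fix an SJF order of a job-set $S$. Let $\alpha_1,\ldots,\alpha_k$ be the
accepted jobs and let $\beta_1,\ldots,\beta_i$ be the jobs of any feasible
subset of $S$, both listed in this order. Then for each $j\leq i$, the job
$\alpha_j$ exists and comes no later than $\beta_j$. In particular,
$\alpha_j.p\leq\beta_j.p$.
\end{lemma}
\begin{proof}
Suppose that $j$ is the first index at which the claim fails, and let $P$
consist of $\beta_j$ and all earlier jobs. After scanning $P$ the algorithm
holds $X=\{\alpha_1,\ldots,\alpha_{j-1}\}$, a maximal feasible subset of $P$.
The claim for the smaller indices and Lemma~\ref{lem:key} give the
contradiction
\[
  \work(X)+\beta_j.p
  \leq\work(\{\beta_1,\ldots,\beta_j\})
  \leq r(P)
  <\work(X)+\beta_j.p.
  \qedhere
\]
\end{proof}

Hence every greedy output has the largest size of a feasible subset of $S$,
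which we denote $\rank(S)$. For $0\leq i\leq\rank(S)$, let $\greedy(S,i)$ be
the family of sets that occur as the first $i$ accepted jobs under some SJF
order. Let $\short(S,i)$ be the family of feasible $i$-subsets of $S$ of
minimum work. The following is~\cite[Lemma~4.2]{MP26}.

\begin{theorem}
\label{thm:prefix}
For every job-set $S$ and $0\leq i\leq\rank(S)$, we have
$\greedy(S,i)=\short(S,i)$. All sets in this family have the same multiset of
processing times.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ahead}, the first $i$ accepted jobs
$\alpha_1,\ldots,\alpha_i$ always form a member of $\short(S,i)$. If
$Y=\{\beta_1,\ldots,\beta_i\}$ is any member, listed in the scan order, then
all the inequalities $\alpha_j.p\leq\beta_j.p$ must be equalities. This
proves the last assertion. Now choose the SJF order so that the jobs of $Y$
come first in each tier. Each $\alpha_j$ lies in the tier of $\beta_j$ and
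comes no later, so it belongs to $Y$. Thus
$Y=\{\alpha_1,\ldots,\alpha_i\}$.
\end{proof}

\section{The Tier Matroids}
\label{sec:matroid}

Consider a nonempty family of subsets of a finite set $U$, called
independent, that is closed under taking subsets. It is a matroid if, for
each $Y\subseteq U$, all maximal independent subsets of $Y$ have the same
size~\cite{Oxley11}. This size is the rank of $Y$, and the rank function
determines the matroid. The bases are the maximal independent sets.

A matroid is nested if independence of $I$ is defined by constraints
$|I\cap U_j|\leq n_j$, for a chain $U_1\subseteq\cdots\subseteq U_k$ and
nonnegative integers $n_j$. One may also require the bounds to be
nondecreasing, since replacing $n_j$ by $\min_{h\geq j}n_h$ leaves the
independent sets unchanged.

\begin{theorem}[Menezes and Plaxton]
\label{thm:main}
Let $S$ be a job-set. There are nested matroids $M_{S,p}$ on the tiers
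$S^{=p}$, for $p>0$, with the following properties.
\begin{enumerate}
\item[(a)] For every $A\in\greedy(S^{<p})$, a set $I\subseteq S^{=p}$ is
independent in $M_{S,p}$ if and only if $A\cup I$ is feasible.
\item[(b)] For every $A\in\greedy(S^{<p})$ and every $Y\subseteq S^{=p}$,
\[
  \rank_{M_{S,p}}(Y)=\left\lfloor\frac{r(A\cup Y)-r(A)}{p}\right\rfloor.
\]
\item[(c)] A set $X\subseteq S$ belongs to $\greedy(S)$ if and only if
$X^{=p}$ is a base of $M_{S,p}$ for every $p$. That is, $\greedy(S)$ is the
family of bases of the direct sum of these matroids.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $p$ and $A\in\greedy(S^{<p})$, and call $I\subseteq S^{=p}$ independent
if $A\cup I$ is feasible. The independent sets include $\emptyset$ and are
closed under taking subsets. Let $I$ be a maximal independent subset of some
$Y\subseteq S^{=p}$. Since $A$ is a maximal feasible subset of $S^{<p}$, the
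set $A\cup I$ is a maximal feasible subset both of $Z=S^{<p}\cup Y$ and of
$Z=A\cup Y$. For either choice of $Z$, Lemma~\ref{lem:key} gives
\[
  \work(A)+p|I|\;\leq\; r(Z)\;<\;\work(A)+p|I|+p.
\]
Therefore
\begin{equation}
  |I|
  =\left\lfloor\frac{r(S^{<p}\cup Y)-\work(A)}{p}\right\rfloor
  =\left\lfloor\frac{r(A\cup Y)-\work(A)}{p}\right\rfloor.
  \label{eq:count}
\end{equation}
This number does not depend on the choice of $I$, so we have a matroid with
rank function~\eqref{eq:count}. The first formula involves $A$ only through
$\work(A)$, which is the same for all $A\in\greedy(S^{<p})$ by
Theorem~\ref{thm:prefix}. So every $A$ gives the same matroid $M_{S,p}$,
proving~(a). The second formula is~(b), because $r(A)=\work(A)$.

By~\eqref{eq:feasible}, a set is independent exactly when, for every
$t\geq0$, it has at most $\lfloor(t-\work(A,t))/p\rfloor$ members in
$\{\alpha\in S^{=p}\mid\alpha.d\leq t\}$. These bounds are nonnegative, and
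these sets form a finite chain. Keeping the least bound for each set shows
that $M_{S,p}$ is nested.

Finally, the algorithm enters tier $p$ holding a member of
$\greedy(S^{<p})$. By~(a), it accepts a job of that tier exactly when the
jobs accepted from the tier remain independent in $M_{S,p}$. So it selects a
base, and it selects any prescribed base that is listed first in the tier.
The tiers can be ordered independently of one another, which proves~(c).
\end{proof}

By~(c), the bases of $M_{S,p}$ are the sets $X^{=p}$ with $X\in\greedy(S)$.
This is how $M_{S,p}$ is defined in~\cite{MP26}, so the matroids are the
same. Theorem~\ref{thm:main} thus contains Theorem~1, Lemma~4.3,
Lemmas~5.1--5.3, and Corollary~7 of that paper. Part~(b) is its Theorem~6,
once $r$ is identified with the flow value.

\section{The Flow Polymatroid}
\label{sec:flow}

So far we have used only the formula~\eqref{eq:r}. For completeness we verify
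its interpretation as a flow value and a polymatroid rank. The arguments in
this section are those of~\cite[Theorems~2 and~4]{MP26}.

Let $d_1<\cdots<d_m$ be the deadlines occurring in $S$, put $d_0=0$, and fix
$C>\work(S)$. The network for $X\subseteq S$ has a source, a sink, a vertex
for each job of $X$, and vertices $u_1,\ldots,u_m$. A job $\alpha$ with
deadline $d_k$ has an arc of capacity $\alpha.p$ from the source and an arc
of capacity $C$ to $u_k$. Each $u_k$ has an arc of capacity $d_k-d_{k-1}$ to
the sink and, if $k\geq2$, an arc of capacity $C$ to $u_{k-1}$.

\begin{lemma}
\label{lem:flow}
The maximum flow in the network for $X$ has value $r(X)$. On the subsets of
$S$, the function $r$ is normalized, monotone, and submodular.
\end{lemma}
\begin{proof}
The arcs leaving the source have total capacity less than $C$, so we need
only consider cuts with no arc of capacity $C$. In such a cut, the vertices
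$u_k$ on the source side are $u_1,\ldots,u_\ell$ for some $\ell\geq0$, and
all jobs due after $d_\ell$ are on the sink side. The capacity is at least
$d_\ell+\tail(X,d_\ell)$, with equality when the other jobs are on the source
side. Minimizing over $\ell$ gives $r(X)$, and the max-flow min-cut theorem
proves the first claim.

By~\eqref{eq:r}, $r$ is monotone and $r(\emptyset)=0$. Let $a$ and $b$ attain
the minimum in~\eqref{eq:r} for $X$ and $Y$, respectively, where $a\leq b$
without loss of generality. Comparing the contributions of each job gives
\[
  \tail(X,a)+\tail(Y,b)\geq\tail(X\cap Y,a)+\tail(X\cup Y,b).
\]
Adding $a+b$ yields $r(X)+r(Y)\geq r(X\cap Y)+r(X\cup Y)$.
\end{proof}

\section{Concluding Remarks}
\label{sec:concs}

In a matroid, all maximal independent subsets of a given set have the same
size. Lemma~\ref{lem:key} gives an approximate version of this property for
feasible job-sets: any two maximal feasible subsets of a nonempty job-set
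differ in work by less than its longest processing time. The SJF order makes
the approximation exact. The jobs of the current tier are the longest seen so
far, so an error of less than one such job cannot change how many of them are
accepted.

\end{document}
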